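# Dimension Lower Bounds for Hamming-Kernel Memories with Nonlinear or Trained Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-layer MeMo is an associative memory that approximates a classifier built on the *positional Hamming kernel*. For contexts of length $h$ over $n$ tokens, Straziota (2026) proved that Gaussian keys with $O(h\ln n/\varepsilon^2)$ coordinates approximate this kernel within $\varepsilon$ on all queries. We show that neither redesigning the encoder nor training it saves more than logarithmic factors. First, every data-independent encoder needs $\widetilde\Omega(h\min\{n,\varepsilon^{-2}\})$ coordinates, even if it is nonlinear, randomized, and different for stored contexts and queries. Second, for large vocabularies we construct a dataset on which every additive model, whatever its weights, needs width $\Omega\big(h\ln n/(\gamma^2\ln(1/\gamma))\big)$ just to reproduce the ideal predictions of relative margin $\gamma$. This bound applies to both sides of MeMo's memory matrix. It is tight up to a constant when $\gamma$ is fixed and when $\gamma$ is polynomially small in $n$.

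## 1 Introduction

An associative memory is useful when it is much smaller than the table it replaces. Single-layer MeMo (Zanzotto et al., 2025) obtains its compression from random codes. It represents a context by concatenating short token vectors, and it stores a sum of outer products between contexts and next tokens.

Straziota (2026) identified this model as a sketch of a Hamming-kernel classifier. The context-sketch theorem of that paper shows that $O(h\ln n/\varepsilon^2)$ key coordinates give kernel error $\varepsilon$ for all queries simultaneously. The construction pays the full price of accuracy $\varepsilon$ at each position, although the kernel is only an average over positions. This suggests three questions. Can a nonlinear encoder share that cost among the positions? Can training on the dataset reduce it? Is it cheaper to preserve only the predicted token?

We answer the first question with a lower bound for arbitrary encoders (Theorem 4). In particular, any map $\phi$ into $\mathbb R^p$ whose inner products approximate the kernel within $\varepsilon$ has
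$$p=\Omega\left(h\min\left\{n,\frac{1}{\varepsilon^2\ln^4(1/\varepsilon)}\right\}\right).$$

We answer the other two with a hard dataset (Theorem 6). Suppose that $h\ge5$, $\gamma$ is small, and $n\ge(h/\gamma)^{12}$. Consider any model that adds learned token-position embeddings and applies a learned linear output layer. If it agrees with the ideal classifier on all queries of relative margin at least $\gamma$, its width is
$$\Omega\left(\frac{h\ln n}{\gamma^2\ln(1/\gamma)}\right).$$
Nothing is assumed about the norms of the weights or the accuracy of the scores.

**Related work.** For $h=1$ the kernel is the identity matrix. Alon (2009) showed that approximating it requires rank $\Omega(\ln n/(\varepsilon^2\ln(1/\varepsilon)))$ when $1/(2\sqrt n)\le\varepsilon<1/4$, and Milo (2026) extended this to triangular matrices. Alon's theorem constrains the per-position codebook of MeMo's own encoder. For a general encoder, it can be applied to contexts with pairwise similarity at most $\varepsilon$. Such a set has at most $n^{\varepsilon h+1}$ elements, so this route gives only $h/\varepsilon+1/\varepsilon^2$, up to logarithms. That is the best bound we can extract from earlier work. For $h=1/\varepsilon$ and $n=\varepsilon^{-2}$, Theorem 4 raises its exponent in $1/\varepsilon$ from $2$ to the optimal $3$.

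The worst-case dimension of nonlinear Euclidean embeddings is known (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026), but those lower bounds choose their own point sets. Packing arguments cover sparse vectors without giving the factor $\varepsilon^{-2}$ (Iwen et al., 2021; Bangachev et al., 2026). Garg et al. (2026) study linear codes from which every coordinate of a sparse vector must be linearly readable. The result closest to ours is the width estimate for products of octahedra by Malykhin and Ryutin (2017). It yields $\Omega(h\min\{n,\varepsilon^{-2}\})$ for deterministic kernel approximation when the query encoder is additive. Theorem 4 removes additivity. Theorem 6 keeps it, gains the dependence on $\ln n$, and uses only predictions on one dataset.

Our proofs borrow several ideas. Lemma 2 is a product version of Alon's argument, and Lemma 3 adapts Pisier's (1980) estimate for the Rademacher projection. Lemma 4 is in the spirit of correlation rounding (Raghavendra and Tan, 2012). The dataset of Lemma 5 resembles the calibration sequences of conjoint measurement (Luce and Tukey, 1964). The count of sign patterns follows Alon, Frankl and Rödl (1985).

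## 2 Preliminaries

**Notation and data model.** Write $[m]=\{1,\dots,m\}$, and let $\mathcal V=[n]$ with $n\ge2$. A dataset is a finite multiset of pairs $(s_j,y_j)\in\mathcal V^h\times\mathcal V$. The kernel is
$$K_H(s,q)=\frac1h\sum_{r=1}^h\mathbf 1\{s_r=q_r\}=\langle\Psi(s),\Psi(q)\rangle,$$
where $\Psi(s)$ is the concatenated one-hot encoding, scaled to unit norm. Let $N_{c,r}(x)$ count the examples of label $c$ having token $x$ at position $r$. The ideal score of $c$ is
$$S_c(q)=\sum_{j:y_j=c}K_H(s_j,q)=\frac1h\sum_{r=1}^hN_{c,r}(q_r).$$
We denote the winning label by $c^*(q)$, its lead over the runner-up by $\Delta(q)$, and the size of the largest class by $M_{\max}$. All implied constants are absolute.

**Single-layer MeMo.** The model has input and output codes $u_x,z_x\in\mathbb R^d$, which form the columns of $U$ and $Z$, and a projection $W\in\mathbb R^{d_h\times d}$. Its keys, memory, and scores are
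$$\phi(s)=(Wu_{s_1},\dots,Wu_{s_h}),\qquad C=\sum_j\phi(s_j)z_{y_j}^\top,\qquad \widetilde S_c(q)=\phi(q)^\top Cz_c .$$
The memory is *square* if $d=hd_h$.

**Classical tools.** We use the following facts.

1. Every real square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$.
2. Under the uniform distribution on $[m]^h$, a scalar- or vector-valued function has an orthogonal decomposition $g=\sum_{j=0}^hg^{=j}$, with $g^{=1}(q)=\sum_r(\mathbb E[g\mid q_r]-\mathbb Eg)$. If each coordinate of $q$ is independently kept with probability $\rho$ and otherwise resampled, the expected value of $g$ is $\sum_j\rho^jg^{=j}(q)$ (O'Donnell, 2014, Chapter 8).
3. A real polynomial $Q$ of degree at most $\ell$ satisfies $|Q'(0)|\le4\ell^2\max_{[0,1/2]}|Q|$ (the Markov brothers' inequality).
4. A finite-dimensional normed space has a basis of unit vectors whose coefficient functionals have norm one (Auerbach's lemma).
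5. If $K\ge\nu$, then $K$ real polynomials of degree at most $p$ in $\nu$ variables realize at most $(8epK/\nu)^\nu$ sign patterns in $\{-,0,+\}^K$ (Warren, 1968; in this form, Alon, 1995).

## 3 Problem Formulation

Our first problem puts no restriction on the form of the encoder.

**Problem 1 (Uniform kernel approximation).** An *$\varepsilon$-sketch of dimension $p$* is a possibly random pair of maps $\phi,\psi:\mathcal V^h\to\mathbb R^p$ such that, for each fixed $s$, with probability at least $1/2$,
$$|\langle\phi(s),\psi(q)\rangle-K_H(s,q)|\le\varepsilon\quad\text{for all }q\in\mathcal V^h. \tag{1}$$
Determine the least possible $p$.

This is the guarantee of the context-sketch theorem for a dataset with one example.

Our second problem allows every weight to depend on the data. An *additive model of width $p$* has scores
$$F_c(q)=o_c+\sum_{r=1}^h\langle w_c,v_{r,q_r}\rangle,\qquad o_c\in\mathbb R,\quad w_c,v_{r,x}\in\mathbb R^p.$$
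For arbitrary matrices $U,W,C,Z$, MeMo is additive of width $hd_h$: place $Wu_x$ in block $r$ to obtain $v_{r,x}$, and take $w_c=Cz_c$. It is also additive of width $d$, with the vectors $C^\top v_{r,x}$ and $z_c$.

A model is *$\gamma$-faithful* on a dataset if $c^*(q)$ is its unique highest-scoring label whenever $\Delta(q)\ge\gamma M_{\max}$.

**Problem 2 (Faithful compression).** Determine the least width $p^*(n,h,\gamma)$ at which every dataset has a $\gamma$-faithful additive model.

Both problems concern all queries at once. For one fixed query, a dense Gaussian projection of $\Psi$ into $O(\varepsilon^{-2}\ln n)$ dimensions preserves the $n$ scores within $\varepsilon M_{\max}$, by the Johnson–Lindenstrauss lemma. Nor can the two freedoms be combined: an encoder that is both nonlinear and data-dependent could place the labels on a circle and send $q$ to the point of $c^*(q)$.

## 4 Single-Layer MeMo with Chosen Codebooks

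We first record what standard codes achieve, as a benchmark for the lower bounds.

**Sequence encoding.** For $0<\varepsilon\le1/2$, set
$$\mathcal A(n,\varepsilon)=\min\left\{n,\ \frac{\ln n}{\varepsilon^2},\ \frac1{\varepsilon^2}\left\lceil\frac{\ln n}{\ln(1/\varepsilon)}\right\rceil^2\right\}.$$

**Lemma 1.** *There are unit vectors $a_1,\dots,a_n$ in dimension $d_h=O(\mathcal A(n,\varepsilon))$ with $|\langle a_x,a_y\rangle|\le\varepsilon$ for $x\ne y$.*

*Proof.* One-hot vectors give the first term. Normalized random sign vectors give the second, by Hoeffding's inequality. For the third we use the construction of Kautz and Singleton (1964). Let $k=\lceil\ln n/\ln(1/\varepsilon)\rceil$ and choose a prime $Q\in[k/\varepsilon,2k/\varepsilon]$. Since $Q^k\ge n$, the tokens can be assigned distinct polynomials of degree less than $k$ over $\mathbb F_Q$. Let $a_x$ be the normalized indicator of the corresponding graph in $\mathbb F_Q^2$. Two graphs share fewer than $k\le\varepsilon Q$ of their $Q$ points. ∎

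**Memorization and decoding.** Output interference disappears if the output codes may depend on the data.

**Theorem 3.** *For $0<\gamma\le1$, every dataset has a $\gamma$-faithful square MeMo with $d=O(h\mathcal A(n,\gamma/3))$.*

*Proof.* Apply Lemma 1 with $\varepsilon=\gamma/3$. Set $d=hd_h$, $u_x=(a_x,0)$, and $W=h^{-1/2}[I\ \ 0]$. Then (1) holds for every $s$, with $\psi=\phi$.

Let $G\in\mathbb R^{d\times n}$ have columns $\sum_{j:y_j=c}\phi(s_j)$, so that $C=GZ^\top$. Choose $Z$ so that its nonzero rows are an orthonormal basis of the row space of $G$. Then $CZ=G$. Every score is therefore within $\gamma M_{\max}/3$ of its ideal value, which preserves any lead of $\gamma M_{\max}$. ∎

The same keys give an $\varepsilon$-sketch of dimension $O(h\mathcal A(n,\varepsilon))$.

## 5 Analysis

The lower bounds are proved in four steps.

1. In Section 5.1 we show that a low-dimensional space of functions can single out the tokens of only a few contexts.
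2. In Section 5.2 we extract such a space from an arbitrary sketch.
3. In Section 5.3 we build a dataset whose predictions force an additive model to single out a prescribed list of contexts.
4. In Section 5.4 we choose a list that defeats all narrow models simultaneously.

### 5.1 Counting Isolated Contexts

A function $f:[b]\times[m]\to\mathbb R$ *$k$-isolates* a string $s\in[m]^b$ at position $r$ if
$$\sum_{y\ne s_r}f(r,y)^{2k}<f(r,s_r)^{2k}.$$
For a linear space $L$ of such functions, let $\mathcal I_k(L)$ be the set of strings that some $f\in L$ $k$-isolates at $t=\lceil b/2\rceil$ or more positions.

**Lemma 2.** *If $\dim L\le p$ and $k\ge1$ is an integer, then*
$$\frac{|\mathcal I_k(L)|}{m^b}\le\left[\frac{8e}{m^{1/k}}\left(1+\frac{2p}{kb}\right)\right]^{kt}.$$

*Proof.* Fix a set $I$ of $t$ positions. Let $X\subseteq[m]^I$ consist of the partial strings $x$ that some $f_x\in L$ $k$-isolates at every position of $I$. Define
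$$A(x,y)=\prod_{r\in I}\left(\frac{f_x(r,y_r)}{f_x(r,x_r)}\right)^k,\qquad x,y\in X.$$
The diagonal entries equal one. Summing over all $y\in[m]^I$ shows that each row has squared norm at most $2^t$. By Fact 1, $|X|\le2^t\operatorname{rank}A$.

For each $y$, the map $f\mapsto\prod_{r\in I}f(r,y_r)^k$ is a polynomial of degree at most $kt$ on $L$. Up to a scaling of the rows, the columns of $A$ are evaluations of these polynomials. Hence
$$\operatorname{rank}A\le\binom{p+kt}{kt}\le\left[e\left(1+\frac{2p}{kb}\right)\right]^{kt}.$$
The strings whose restriction lies in $X$ have density $|X|/m^t$. We sum over the at most $2^b\le4^t$ choices of $I$ and use $8^t\le8^{kt}$. ∎

### 5.2 Nonlinear Encoders

Lemma 2 needs one linear functional for each token-position pair, and a nonlinear query encoder does not provide them. We can take its degree-one part, but that operation may greatly increase the uniform error. The next lemma shows that the increase is small on an average query, even if the stored context is chosen after the query.

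**Lemma 3.** *Let $R_s(q)=\langle w_s,g(q)\rangle$, where $s$ ranges over a finite set and $q\in[m]^h$. Suppose that $|R_s(q)|\le\varepsilon$ and $\|w_s\|\,\|g(q)\|\le2^\ell\varepsilon$ for all $s,q$, with $\ell\ge1$ an integer. Then, for uniform $q$,*
$$\mathbb E\max_s|R_s^{=1}(q)|\le8\ell^2\varepsilon .$$

*Proof.* Rescale so that $\|w_s\|\le1$ and $\|g(q)\|\le2^\ell\varepsilon$. Set $\Lambda(q)=\sum_{j>\ell}2^{-j}\|g^{=j}(q)\|$. Orthogonality gives $\mathbb E\|g^{=j}\|\le2^\ell\varepsilon$, so $\mathbb E\Lambda\le\varepsilon$.

By Fact 2, $|\sum_j\rho^jR_s^{=j}(q)|\le\varepsilon$ for $\rho\in[0,1]$. The polynomial $\sum_{j\le\ell}\rho^jR_s^{=j}(q)$ is therefore bounded in absolute value by $\varepsilon+\Lambda(q)$ on $[0,1/2]$. Its derivative at zero is $R_s^{=1}(q)$. Fact 3 gives $|R_s^{=1}(q)|\le4\ell^2(\varepsilon+\Lambda(q))$ for every $s$, and we take expectations. ∎

This controls sums of $h$ errors. We now pass to the variances of the individual errors, by reweighting the stored contexts.

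**Lemma 4.** *Let $\xi_s:[h]\times[m]\to\mathbb R$, for $s$ in a finite nonempty set $\mathcal S$. For independent uniform $q\in[m]^h$ and $\sigma\in\{\pm1\}^h$, put $H_I(s)=\sum_{r\in I}\sigma_r\xi_s(r,q_r)$. Suppose that $\eta>0$ and*
$$\mathbb E\max_s|H_I(s)|\le\eta h\quad\text{for every }I\subseteq[h].$$
*Let $\theta\in(0,1)$ and $\lambda=\theta^2/(36\eta)$. Then there are a distribution $\mu$ on $\mathcal S$ and a set $\mathcal B\subseteq[h]\times[m]$ such that*
$$\max_s\mu(s)\le\frac{2^h}{|\mathcal S|},\qquad|\mathcal B|\le\theta hm,\qquad \operatorname{Var}_{s\sim\mu}\xi_s(r,y)\le\lambda^{-2}\ \text{ for }(r,y)\notin\mathcal B .$$

*Proof.* Define
$$\Phi(I)=\mathbb E\ln\Big(\frac1{|\mathcal S|}\sum_se^{\lambda H_I(s)}\Big).$$
Then $\Phi(\emptyset)=0$ and $\Phi(I)\le\theta^2h/36$. Choose $I$ to maximize $\Phi(I)-\theta|I|/18$. Comparison with the empty set gives $|I|\le\theta h/2$.

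Let $\mu(s)\propto e^{\lambda H_I(s)}$. This random distribution is independent of $(q_r,\sigma_r)$ for $r\notin I$. For such $r$, maximality gives
$$\frac\theta{18}\ge\Phi(I\cup\{r\})-\Phi(I)=\mathbb E\ln\mathbb E_{s\sim\mu}e^{\lambda\sigma_r\xi_s(r,q_r)}.$$
If $Y'$ is an independent copy of $Y$, then
$$\mathbb Ee^{\lambda Y}\,\mathbb Ee^{-\lambda Y}=\mathbb E\cosh(\lambda(Y-Y'))\ge1+\lambda^2\operatorname{Var}Y.$$
Averaging over $\sigma_r$ thus yields
$$\mathbb E\ln\big(1+\lambda^2\operatorname{Var}_{s\sim\mu}\xi_s(r,q_r)\big)\le\theta/9 .$$
The variance exceeds $\lambda^{-2}$ with probability at most $\theta/(9\ln2)\le\theta/6$.

By Markov's inequality, each of the following events has probability at least $2/3$:

- at most $\theta hm/2$ pairs $(r,y)$ with $r\notin I$ have variance above $\lambda^{-2}$;
- $\max_s|H_I(s)|\le3\eta h$.

Fix an outcome in both events, and let $\mathcal B$ consist of those pairs together with $I\times[m]$. The second event gives $\mu(s)\le e^{6\lambda\eta h}/|\mathcal S|\le2^h/|\mathcal S|$. ∎

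**Theorem 4 (Arbitrary encoders).** *Let $h\ge1$, $n\ge2$, and $0<\varepsilon\le1/10$. Every $\varepsilon$-sketch has dimension*
$$p=\Omega\left(h\min\left\{n,\frac1{\varepsilon^2\ln^4(h/\varepsilon)}\right\}\right).$$
*If $\|\phi(s)\|\,\|\psi(q)\|\le2$ always holds, then $\ln(h/\varepsilon)$ can be replaced by $\ln(1/\varepsilon)$. This condition is automatic for a deterministic sketch with $\psi=\phi$.*

*Proof.* For any $m\le n$, averaging gives a realization of the maps for which the set $\mathcal S$ of contexts in $[m]^h$ satisfying (1) has density at least $1/2$. Write $\widetilde K_s(q)=\langle\phi(s),\psi(q)\rangle$. Clearly $p\ge1$.

*A preliminary bound.* Take $m=2$. A Hamming ball of radius $h/4$ has density at most $e^{-h/8}$. Hence $\mathcal S$ contains at least $e^{h/8}/2$ strings at pairwise distance above $h/4$. Their functions $\widetilde K_s$ lie in a space of dimension at most $p$. They have supremum norm at most $1.1$ and are at least $1/4-2\varepsilon\ge1/20$ apart. Comparing volumes gives $45^p\ge e^{h/8}/2$, and so
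$$p\ge h/36. \tag{2}$$

*Parameters.* We may assume $p\le h/\varepsilon^2$. Let $\ell=\lceil\log_2(4h/\varepsilon^3)\rceil$ in general, and $\ell=\lceil\log_2(3/\varepsilon)\rceil$ under the norm condition. Set
$$\eta=16\ell^2\varepsilon,\qquad\theta=\frac{16^{-4}}{4e},\qquad\lambda=\frac{\theta^2}{36\eta},\qquad m=\min\{n,\lfloor\lambda^2/100\rfloor\}.$$
If $m<2$, the theorem follows from (2). Otherwise it suffices to prove $p=\Omega(hm)$. Fix a realization and a set $\mathcal S\subseteq[m]^h$ as above, and restrict queries to $[m]^h$.

*Linearization.* Let $R_s=\widetilde K_s-K_H(s,\cdot)$ for $s\in\mathcal S$. Apply Fact 4 to the span of the $\widetilde K_s$ with the supremum norm. This writes $\widetilde K_s(q)$ as the inner product of a vector of norm at most $2\sqrt p$, depending on $s$, and a vector of norm at most $\sqrt p$, depending on $q$. Appending $\Psi(s)$ and $-\Psi(q)$ factors $R_s(q)$ with norm product at most $4p$. Under the norm condition, we instead rescale $\phi,\psi$ to have norms at most $\sqrt2$ and obtain norm product at most $3$. In both cases Lemma 3 applies.

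We have $R_s^{=1}(q)=\frac1h\sum_r\xi_s(r,q_r)$, where
$$\xi_s(r,y)=\langle\phi(s),v_{r,y}\rangle-\mathbf 1\{s_r=y\}+\frac1m,\qquad v_{r,y}=h\big(\mathbb E[\psi\mid q_r=y]-\mathbb E\psi\big). \tag{3}$$
Each $\xi_s(r,\cdot)$ has mean zero. By Jensen's inequality and Lemma 3,
$$\mathbb E\max_s\Big|\sum_{r\in I}\xi_s(r,q_r)\Big|\le8\ell^2\varepsilon h\quad\text{for every }I.$$
Splitting $I$ according to the signs $\sigma_r$ verifies the hypothesis of Lemma 4. We obtain $\mathcal B$ and a distribution $\mu$ with $\mu(s)\le4^hm^{-h}$.

*Isolation.* Outside $\mathcal B$, define
$$\bar\xi_s(r,y)=\xi_s(r,y)-\mathbb E_{s'\sim\mu}\xi_{s'}(r,y),\qquad f_s(r,y)=\mathbf 1\{s_r=y\}+\bar\xi_s(r,y).$$
Set both functions to zero on $\mathcal B$. By (3), $f_s$ is an affine function of $\phi(s)$, so all the $f_s$ lie in a space $L$ of dimension at most $p+1$. The function $f_s$ $1$-isolates $s$ at position $r$ unless
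$$\text{(a)}\ \ \sum_y\bar\xi_s(r,y)^2\ge\frac14\qquad\text{or}\qquad\text{(b)}\ \ (r,s_r)\in\mathcal B .$$

Under $\mu$, the expected number of positions of type (a) is at most $4hm/\lambda^2\le h/25$. It reaches $h/4$ with probability at most $4/25$.

For uniform $s\in[m]^h$, the events (b) are independent and their expected number is at most $\theta h$. By the Chernoff bound, this number reaches $h/4$ with probability at most $(4e\theta)^{h/4}=16^{-h}$. Under $\mu$, that probability is at most $4^{-h}\le1/4$.

Consequently $\mu(\mathcal I_1(L))\ge1/2$. The density of $\mathcal I_1(L)$ is then at least $4^{-h}/2\ge64^{-\lceil h/2\rceil}$. Lemma 2, with $b=h$ and $k=1$, gives
$$\frac m{512e}\le1+\frac{2(p+1)}h\le\frac{40p}h,$$
where the last step uses (2) and $p\ge1$. ∎

The bound persists when only predictions have to be preserved.

**Corollary 5.** *Let $0<\gamma\le1/60$. Fix arbitrary maps $\phi,\psi:\mathcal V^h\to\mathbb R^p$ and output codes $z_c$. Suppose that the scores $\widetilde S_c(q)=\sum_j\langle\phi(s_j),\psi(q)\rangle\langle z_c,z_{y_j}\rangle$ are $\gamma$-faithful on every dataset with labels in $\{1,2\}$. Then*
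$$p=\Omega\left(h\min\left\{n,\frac1{\gamma^2\ln^4(h/\gamma)}\right\}\right).$$

*Proof.* Let $N=\lfloor1/(3\gamma)\rfloor\ge20$. Fix $q$ and a context $\bar q$ that differs from it at every position. Given $s$ and an integer $i\in[-N,2N]$, assign to label $1$ exactly $N$ copies each of $s$, $q$, and $\bar q$. Assign to label $2$ exactly $N+i$ copies of $q$ and $2N-i$ copies of $\bar q$. Then $\gamma M_{\max}\le1$, and
$$S_1(q)-S_2(q)=NK_H(s,q)-i,\qquad\widetilde S_1(q)-\widetilde S_2(q)=Nf_q(s)-A_q-iB_q .$$
Here $f_q(s)$ is linear in $\phi(s)$, and $A_q,B_q$ do not depend on $s$ or $i$.

The two differences have the same strict sign whenever the first has absolute value at least one. Taking $i=\lfloor NK_H(s,q)\rfloor-1$ and $i=\lfloor NK_H(s,q)\rfloor+2$ shows that $B_q>0$ and
$$\left|\frac{Nf_q(s)-A_q}{NB_q}-K_H(s,q)\right|\le\frac2N .$$
This is a $(2/N)$-sketch of dimension $p+1\le2p$, and Theorem 4 applies. ∎

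### 5.3 A Calibrating Dataset

A trained model sees one dataset, and its scores need not resemble the ideal ones. We therefore place a scale inside the dataset. Comparisons along this scale force the model's response to wrong tokens to be much smaller than its response to the right ones.

Fix integers $T\ge8$ and $m\ge2$. For an array $\bar v=(\bar v_{r,y})_{r\in[b],y\in[m]}$ of vectors in $\mathbb R^p$, let $\mathcal P(\bar v)$ be the set of $s\in[m]^b$ for which some $w\in\mathbb R^p$ satisfies
$$\langle w,\bar v_{r,s_r}\rangle>T\max_{y\ne s_r}|\langle w,\bar v_{r,y}\rangle| \tag{4}$$
at $\lceil b/2\rceil$ or more positions.

**Lemma 5.** *Let $h\ge5$, $b=\lfloor h/5\rfloor$, and $s^1,\dots,s^J\in[m]^b$. Suppose that $n\ge2TJ+2m+4$ and $0<\gamma\le1/(126T)$. There is a dataset with the following property: if it has a $\gamma$-faithful additive model of width $p$, then $s^1,\dots,s^J\in\mathcal P(\bar v)$ for some array $\bar v$ in $\mathbb R^p$.*

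*Proof.* *The dataset.* We use the labels $\bot$, $\top$, and $(j,i)$ for $j\in[J]$, $i\in[2T]$. Each label has two integer coordinates:

| label $c$ | $\alpha_c$ | $\beta_c$ |
|---|---|---|
| $\bot$ | $0$ | $-(T+1)$ |
| $(j,i)$ | $i$ | $(-1)^i(T+2)$ |
| $\top$ | $2T+1$ | $T+1$ |

The tokens are these labels, the integers $-m,\dots,m$, and a padding symbol. Split the first $5b$ positions into five consecutive blocks of length $b$. Put $P=14T$ and $D=4T+10$, and prescribe the following counts.

- In blocks 1 and 2, $N_{c,r}(c)=P$.
- In block 3, $N_{c,r}(\pm1)=2T+1\pm\alpha_c$.
- In block 4, $N_{c,r}(\pm1)=2T+1\pm\beta_c$.
- At the $r$th position of block 5, label $(j,i)$ has count $D$ on the token $(-1)^is^j_r$.

All other counts vanish, except that the padding symbol brings the total to $P$ for each of these labels at each of the $h$ positions. Filling the positions separately realizes the counts with $P$ contexts per label. Thus $\gamma M_{\max}\le1/9\le b/h$.

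*Comparing two labels.* Take distinct labels $c,c'$, numbers $\sigma,\tau\in\{0,\pm1\}$, and $x\in\{-m,\dots,m\}^b$. Consider the query that repeats $c,c',\sigma,\tau$ in blocks 1 to 4, has $x$ in block 5, and has $0$ elsewhere.

Measure scores in units of $b/h$. The labels $c,c'$ score at least $P$, and every other label scores at most $4(2T+1)+D\le P-1$. We use only two kinds of query. In the first, $x=0$. In the second, $c=(j,2i)$ and $c'=(j,2i-1)$. The lead of $c$ over $c'$ is
$$\delta=\sigma(\alpha_c-\alpha_{c'})+\tau(\beta_c-\beta_{c'})+\frac Db\sum_{r=1}^b\big(\mathbf 1\{x_r=s^j_r\}-\mathbf 1\{x_r=-s^j_r\}\big),$$
where the sum is absent for the first kind. Negating $(\sigma,\tau,x)$ negates $\delta$. If $\delta\ge1$, a faithful model must therefore predict $c$ on the query and $c'$ on its negation.

Fix such a model. Let $\bar v_{r,y}=v_{4b+r,y}-v_{4b+r,-y}$, which is odd in $y$. Let $A_c$ and $B_c$ be the sums of $\langle w_c,v_{r,1}-v_{r,-1}\rangle$ over blocks 3 and 4, respectively. We subtract the values of $F_c-F_{c'}$ on the two queries. The biases and all unchanged positions cancel, leaving
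$$\delta\ge1\ \Longrightarrow\ \sigma(A_c-A_{c'})+\tau(B_c-B_{c'})+\sum_{r=1}^b\langle w_c-w_{c'},\bar v_{r,x_r}\rangle>0. \tag{5}$$

*Fixing the scale.* Take $x=0$. With $(\sigma,\tau)=(1,0)$, (5) shows that $\alpha_c>\alpha_{c'}$ implies $A_c>A_{c'}$. With $(0,1)$, it shows that $\beta_c>\beta_{c'}$ implies $B_c>B_{c'}$. In particular, $\Gamma=A_\top-A_\bot$ is positive. With $(-1,1)$ and the labels $\top,\bot$, it gives $B_\top-B_\bot>\Gamma$.

Fix $j$. The numbers $A_{(j,1)},\dots,A_{(j,2T)}$ increase and lie between $A_\bot$ and $A_\top$. Hence some pair $c=(j,2i)$, $c'=(j,2i-1)$ has
$$A_c-A_{c'}\le\Gamma/T,\qquad B_c-B_{c'}>B_\top-B_\bot>\Gamma .$$
Set $w=w_c-w_{c'}$ and $\omega_r=\max_{y\in[m]\setminus\{s^j_r\}}|\langle w,\bar v_{r,y}\rangle|$.

*Wrong and right tokens.* Take $(\sigma,\tau)=(1,0)$, and choose $x_r\ne\pm s_r^j$ with $\langle w,\bar v_{r,x_r}\rangle=-\omega_r$. Then $\delta=1$, so (5) gives
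$$T\sum_{r=1}^b\omega_r<\Gamma .$$
Next let $I\subseteq[b]$ have size at least $b/2$. Take $(\sigma,\tau)=(0,-1)$, with $x=s^j$ on $I$ and $x=0$ elsewhere. Then $\delta\ge D/2-2(T+2)=1$, so
$$\sum_{r\in I}\langle w,\bar v_{r,s^j_r}\rangle>\Gamma .$$
If (4) failed for $s^j$ at $b/2$ or more positions, taking them as $I$ would make these two inequalities contradictory. Thus $s^j\in\mathcal P(\bar v)$. ∎

### 5.4 The Width of a Faithful Model

It remains to find a short list that no set $\mathcal P(\bar v)$ contains.

**Theorem 6 (Trained models).** *There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, $h\ge5$, and $n\ge(h/\gamma)^{12}$, some dataset forces every $\gamma$-faithful additive model to have width*
$$\Omega\left(\frac{h\ln n}{\gamma^2\ln(1/\gamma)}\right).$$
*In particular, this bounds both $hd_h$ and $d$ for any $\gamma$-faithful MeMo on that dataset, whatever the matrices $U,W,C,Z$.*

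*Proof.* Set
$$b=\left\lfloor\frac h5\right\rfloor,\quad T=\left\lfloor\frac1{126\gamma}\right\rfloor,\quad k=\left\lfloor\frac{\ln n}{4\ln T}\right\rfloor,\quad m=T^{2k},\quad p=\left\lfloor\frac{kbT^2}{200}\right\rfloor .$$
For small $\gamma_0$ we have $T\ge20$. Also $k\ge3$, $m\le\sqrt n$, and $p$ is at least of the claimed order. Narrower models can be padded with zeros, so it suffices to exclude width $p$.

*Each set $\mathcal P(\bar v)$ is small.* Let $L$ be the space of functions $(r,y)\mapsto\langle w,\bar v_{r,y}\rangle$. Since $m=T^{2k}$, condition (4) implies $k$-isolation, so $\mathcal P(\bar v)\subseteq\mathcal I_k(L)$. The bracket in Lemma 2 is at most $8e(T^{-2}+1/100)<1/2$. Thus $\mathcal P(\bar v)$ has density at most $1/2$.

*There are few such sets.* Form the matrix with rows $\bar v_{r,x}\pm T\bar v_{r,y}$, for all $r$ and $x\ne y$. Condition (4) says that $w$ has positive inner product with certain rows. By Gordan's theorem, such a system is infeasible exactly when a minimal linearly dependent subset of its rows has a dependence with positive coefficients. By Cramer's rule, this is decided by the signs of the minors of the matrix. These signs therefore determine $\mathcal P(\bar v)$.

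The matrix has $p$ columns and fewer than $2bm^2$ rows, so it has at most $(2bm^2)^p$ minors. Each is a polynomial of degree at most $p$ in the $\nu=pbm$ entries of $\bar v$. Repeating polynomials until there are $\nu(2bm^2)^p$ of them, Fact 5 bounds the number of sets $\mathcal P(\bar v)$ by
$$\big(8ep(2bm^2)^p\big)^{\nu}<2^J,\qquad\text{for some integer }J=O(p^2bm\ln n).$$

*Choosing the list.* Draw $s^1,\dots,s^J$ independently and uniformly from $[m]^b$. A fixed set $\mathcal P(\bar v)$ contains them all with probability at most $2^{-J}$. By a union bound, some list is contained in no such set.

Finally, $b^3T^5\le(h/\gamma)^5\le n^{5/12}$, so
$$2TJ+2m+4=O(b^3T^5\sqrt n\,\ln^3n)=O(n^{11/12}\ln^3n).$$
This is at most $n$ when $\gamma_0$ is small, because $n\ge\gamma_0^{-12}$. Lemma 5 now gives a dataset with no $\gamma$-faithful additive model of width $p$. ∎

**Corollary 7.** *Under the hypotheses of Theorem 6, let $\kappa=\ln n/\ln(1/\gamma)$. Then*
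$$\frac{h\kappa}{\gamma^2}\ \lesssim\ p^*(n,h,\gamma)\ \lesssim\ \frac{h\kappa}{\gamma^2}\,\min\{\kappa,\ln(1/\gamma)\},$$
*and the upper bound is attained by a square MeMo.*

*Proof.* Combine Theorems 3 and 6, using $\kappa\ge12$ and $\ln n=\kappa\ln(1/\gamma)$. ∎

**Remark 8 (What can still be improved).** The recovery condition of Straziota (2026), at constant failure probability, has the form $d\gtrsim(hM_{\max}^2+MM_{\max})\ln n/\Delta^2$, where $M$ is the number of examples. Theorem 3 removes the second term by adapting the output codes. The first term is $h\ln n/\gamma^2$. For guarantees over all queries, Theorem 6 shows that training can reduce it by a factor of at most $O(\ln(1/\gamma))$.

Within the range of Corollary 7, the optimal width is $\Theta(h\ln n)$ for fixed $\gamma$. It is $\Theta(h/\gamma^2)$ for bounded $\kappa$, where the logarithmic saving is achieved. Between these regimes the gap is $O(\sqrt{\ln n})$. By the construction of Section 4, a lower bound of larger order there would improve Alon's bound for nearly orthogonal vectors.

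For nonlinear encoders, Theorem 4 determines the polynomial dependence on $h$ and $1/\varepsilon$. We do not know whether its polylogarithmic loss can be removed, or whether $h/\varepsilon^2$ must also be multiplied by $\ln n/\ln(1/\varepsilon)$. The constants in both lower bounds are not optimized, so the results describe scaling and do not predict accuracy at small dimensions.
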